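# A Sharp Threshold for Locating Intermittent Errors in Formulas

Claude

*Autonomous unpublished manuscript*

Suppose that some gates and inputs of a known read-once formula are faulty, and that on every probe each of them independently complements its output with a known, fixed probability $p<1/2$. Can we find them by observing only the output of the formula? For complete binary trees of AND and OR gates, with arbitrary negations and no bound on the number of faults, we show that the answer changes at $p^*=3/2-\sqrt2\approx 0.0858$. If $p\le p^*$, the NAND tree on $n$ inputs can be diagnosed with polynomially many probes. If $p>p^*$, it takes $2^{\Theta(\sqrt n)}$ probes, and *every* choice of gates on the complete tree takes $n^{\Omega(\log n/\log\log n)}$. We construct a choice of gates that matches the latter bound up to the constant in the exponent. We also show that in any read-once formula of two-input AND and OR gates, $k$ faults can be located with $O((1-2p)^{-2k}n\log n)$ probes, and that the base of the exponential is optimal. For this basis and fault model, these results answer the question of Kannan and Tian whether their lower bound for diagnosis extends to stochastic faults.

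CCS Concepts: • **Theory of computation** → *Query learning*; • **Hardware** → *Fault models and test metrics*

Additional Key Words and Phrases: Fault diagnosis, intermittent faults, noise threshold, lower bounds

## 1 INTRODUCTION

Von Neumann [14] showed that gates that sometimes complement their outputs can be assembled into reliable formulas, provided that they fail rarely enough. Later work determined how rarely. Hajek and Weller [6] found the threshold for three-input gates. For two-input gates that all fail with the same probability, Evans and Pippenger [4] and Unger [11] showed that the threshold is $(3-\sqrt7)/4\approx0.0886$.

Kannan and Tian [7] turned from tolerating faults to finding them. In their problem we are given a read-once formula, the *blueprint*, and blackbox access to an *implementation* in which an adversary has made some nodes faulty. A faulty node always complements its output. They locate all faults with polynomially many probes when the implementation is polynomially balanced, meaning that each gate takes each value with at least inverse polynomial probability on a random input. Without this assumption, they show that $O(\log n)$ faults can force superpolynomially many probes. They leave open whether their lower bounds hold for stochastic faults.

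We study diagnosis in the stochastic model suggested by their discussion. The adversary still chooses the faulty nodes, but on each probe a faulty node errs only with probability $p$, a known constant in $(0,1/2)$. Our gates are two-input ANDs and ORs with arbitrary negations. These are exactly the two-input gates that are identifiable in the sense of [7]. Call a formula *complete* if its underlying tree is a complete binary tree, and put
$$p^*=\tfrac32-\sqrt2 .$$
We prove the following.

- If $p>p^*$, then every complete formula on $n$ inputs needs $n^{\Omega(\log n/\log\log n)}$ probes to diagnose. Some complete formula needs only $n^{O(\log n/\log\log n)}$.
- The constant $p^*$ is best possible. The complete NAND tree can be diagnosed with $O(n^5)$ probes if $p\le p^*$, and needs $2^{\Theta(\sqrt n)}$ probes if $p>p^*$.
- Superpolynomial lower bounds require more than logarithmically many faults. For every blueprint, $k$ faults can be found with $O((1-2p)^{-2k}n\log n)$ probes. In the worst case $\Omega((1-2p)^{-2k})$ probes are necessary, even when the implementation has constant balance.

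Thus the lower bound of [7] for $O(\log n)$ faults fails in this model, while with unrestricted faults there is a lower bound that no choice of gates on the complete tree avoids. The deterministic model has no easy regime of this kind. There, unrestricted faults can turn any AND/OR blueprint into the indicator function of an arbitrary input.

The closest work in technique is Unger's. In [11] he shows that a weighted bias contracts at each noisy gate. In [12] he lets an adversary choose the failure rate of each gate in an interval $[0,\alpha_2]$, and shows that reliable computation is impossible for some $\alpha_2<(3-\sqrt7)/4$. We owe to these papers the use of a potential that is bounded at each gate by its maximum over the children, and the insight that an adversary gains by leaving some gates noiseless. We know [12] only from its abstract, so we make no claim about how $p^*$ compares with $\alpha_2$, or that this number is new to the theory of reliable computation.

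A lower bound for diagnosis needs more than the decay of a signal, however. A signal that shrinks by a constant factor per level of a complete tree can still be detected with polynomially many probes. We show that above $p^*$ the adversary can make every high node nearly constant whatever the input, and that these nodes together block some path to the root. Our potential is an odds ratio, whose logarithm is the projective distance used by Birkhoff [2]. Its behavior at $p^*$ follows from a single cubic identity.

Several other ingredients are classical. Testing for intermittent faults by repetition goes back at least to Breuer [3], and we borrow the terms *controllability* and *observability* from testability analysis [5]. Decay along noisy paths appears in Pippenger [9], and amplification by formulas in Moore and Shannon [8] and Valiant [13]. Schapire [10] learns probabilistic read-once formulas approximately under product distributions, and our algorithm shares with his the use of the affine dependence of the output on each subformula. Approximate learning need not locate faults that rarely affect the output, and those are the faults we study. Angluin et al. [1] analyze attenuation along test paths in probabilistic circuits, in a model where values can be injected on interior wires.

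## 2 PRELIMINARIES

A *blueprint* $f$ is a rooted binary tree with $n\ge2$ leaves, which carry distinct inputs. Each internal node is a two-input AND or OR gate, possibly with negated inputs or output. Negations belong to their gate and are not separate nodes. The *depth* of $f$ is the largest distance from the root to an input.

An *implementation* is specified by an arbitrary set $F$ of faulty nodes. As in [7], inputs may be faulty. On each probe, each node of $F$ complements its output with probability $p$, independently of all other nodes and probes. The remaining nodes never err. A *diagnosis algorithm* knows $f$ and $p$, may be randomized and adaptive, and must output $F$ with probability at least $2/3$, for every $F$. Let $D_p(f)$ be the least worst-case number of probes of such an algorithm. For $n=2^d$, let $D_p^*(n)$ be the minimum of $D_p(f)$ over complete blueprints on $n$ inputs.

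Throughout, $p\in(0,1/2)$ is fixed, $\rho=1-2p$, and constants in asymptotic notation may depend on $p$ only.

A random flip commutes with negation. We may therefore push all negations to the inputs by De Morgan's laws and absorb them into the probes. From now on every gate is a plain AND or OR. The NAND tree becomes a complete tree whose levels alternate between the two. The *type* of a gate is $1$ for AND and $0$ for OR, so a gate of type $s$ computes $s$ exactly when both children output $s$.

Our main result is the following. Its upper bounds are proved in Section 3 and its lower bound in Section 4.

**Theorem 2.1.** *If $0<p\le p^*$, then $D_p^*(n)=O(n^5)$. If $p^*<p<1/2$, then $D_p^*(n)=n^{\Theta(\log n/\log\log n)}$.*

The formula that works up to the threshold is far from optimal beyond it.

**Theorem 2.2.** *Let $f$ be the complete NAND tree on $n$ inputs. If $0<p\le p^*$, then $D_p(f)=O(n^5)$. If $p^*<p<1/2$, then $D_p(f)=2^{\Theta(\sqrt n)}$, and $2^{\Omega(\sqrt n)}$ probes are needed even to name one faulty node, given that there is one.*

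Both theorems rest on a parameter $\omega(f)$, defined in Section 3, that determines the cost of diagnosis up to a polynomial.

**Theorem 2.3.** *For every blueprint $f$, we have $1/(3\omega(f))\le D_p(f)\le\omega(f)^{-O(1)}$.*

In Section 5 we restrict the number of faults. The *balance* of an implementation is the least probability with which any gate outputs either value, over a uniformly random input and the random flips.

**Theorem 2.4.** *Under the promise $|F|\le k$, every blueprint can be diagnosed with $O(\rho^{-2k}n\log n)$ nonadaptive probes. For $2\le k<n$, there is a blueprint on $n$ inputs that needs $\Omega(\rho^{-2k})$ probes under this promise, although all its implementations have balance at least $1/4$.*

We will use three increasing functions on $[0,1]$:
$$N(z)=p+\rho z,\qquad M(z)=\min\{z,N(z)\},\qquad \overline M(z)=\max\{z,N(z)\}=1-M(1-z).$$
A faulty node that computes a value with probability $z$ outputs it with probability $N(z)$. Note that $M(z)=z$ for $z\le1/2$, that $M(z)=N(z)$ for $z\ge1/2$, and that
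$$(1-p)z\le M(z)\le\min\{z,1-p\}.\tag{1}$$

## 3 OBSERVABILITY AND DIAGNOSIS OF ERRORS

For a node $v$ and a bit $b$, let $c_v^F(b)$ be the probability that $v$ outputs $b$ when all inputs in its subtree are set to $b$. Since the gates and $N$ are monotone, no probe makes $v$ output $b$ with higher probability.

*Definition 3.1.* The *controllability* of $v$ to $b$ is $C_v(b)=\min_F c_v^F(b)$.

An input has $C_v(0)=C_v(1)=1-p$. The adversary can choose faults separately at a gate and in its two subtrees. Hence a gate $g$ of type $s$ with children $u,w$ satisfies
$$
\begin{aligned}
C_g(s)&=M\big(C_u(s)\,C_w(s)\big),\\
C_g(1-s)&=M\big(1-(1-C_u(1-s))(1-C_w(1-s))\big).
\end{aligned}\tag{2}
$$
All controllabilities lie in $(0,1-p]$. Put $W_v(b)=-\ln C_v(b)$ and $\lambda=-\ln(1-p)$, so that $W_v(b)\ge\lambda$ and $0<\lambda<\ln2$. From (1) and (2),
$$W_u(s)+W_w(s)\le W_g(s)\le W_u(s)+W_w(s)+\lambda,\tag{3}$$
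$$W_g(1-s)\le\min\{W_u(1-s),W_w(1-s)\}+\lambda.\tag{4}$$

*Definition 3.2.* The *side nodes* of $v$ are the siblings of the non-root nodes on the path from $v$ to the root, including the sibling of $v$. For a side node $q$, let $s(q)$ be the type of its parent. The *observability* of $v$ is
$$\omega(v)=\prod_{q\text{ a side node of }v}C_q(s(q)),$$
and $\omega(f)=\min_v\omega(v)$.

### 3.1 The Cost of Diagnosis

We begin with an algorithm. It isolates each node by a linear test that cancels the unknown effect of the faults outside that node's subtree.

**Lemma 3.3.** *Let $f$ have $n$ inputs and depth $d$. There is a nonadaptive algorithm that, given $\gamma\in(0,1)$, makes $O(\gamma^{-2}n\log n)$ probes and outputs $F$ with probability at least $2/3$ whenever*
$$\gamma\le p\cdot\max\{\rho^{2d+2}\omega(f)^2,\ \rho^{|F|}\}.$$

*Proof.* Let $P_v(b)$ be the probability that $v$ outputs $1$ when all inputs in its subtree equal $b$. Let $P_v^\circ(b)$ be the same probability before the possible flip at $v$ itself. Put $\Delta_v=P_v(1)-P_v(0)$ and $\Delta_v^\circ=P_v^\circ(1)-P_v^\circ(0)$. Then $\Delta_v=\rho\Delta_v^\circ$ if $v$ is faulty, and $\Delta_v=\Delta_v^\circ$ otherwise. An input has $\Delta_v^\circ=1$. A gate $g$ of type $s$ with children $u,w$ has
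$$\Delta_g^\circ\ge\Delta_u\,c_w^F(s).\tag{5}$$
For AND, this says that $P_u(1)P_w(1)-P_u(0)P_w(0)\ge\Delta_uP_w(1)$, which holds by monotonicity. The case of OR is dual.

Fix a node $w$, and write $\alpha=P_w^\circ(0)$ and $\beta=P_w^\circ(1)$. These two numbers can be computed once the faults strictly below $w$ are known. Since $\beta N(\alpha)-\alpha N(\beta)=p(\beta-\alpha)$,
$$\beta P_w(0)-\alpha P_w(1)=\begin{cases}0&\text{if }w\notin F,\\ p\Delta_w^\circ&\text{if }w\in F.\end{cases}\tag{6}$$
If $w$ is the root, let $T_w$ be the left side of (6).

Otherwise, let $g$ be the parent of $w$ and $u$ its sibling. Exchanging the names of $0$ and $1$ everywhere if necessary, assume that $g$ is an AND. Consider the probe that sets the inputs under $u$ to $a$, those under $w$ to $b$, and those under each side node $q$ of $g$ to $s(q)$. Let $Y_{ab}$ be the probability that the implementation outputs $1$ on this probe.

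Each step from $g$ to the root acts affinely on the probability of a $1$. A gate with side node $q$ contributes slope $c_q^F(s(q))$, and a fault contributes slope $\rho$. Therefore
$$Y_{ab}=A+S\,P_u(a)P_w(b),\qquad S=\rho^{\,j}\prod_{q\text{ a side node of }g}c_q^F(s(q)),$$
where $j$ counts the faults among $g$ and its ancestors, and $A$ does not depend on $a,b$. Define
$$T_w=\beta(Y_{10}-Y_{00})-\alpha(Y_{11}-Y_{01})=S\Delta_u\big(\beta P_w(0)-\alpha P_w(1)\big).$$
By (6), $T_w=0$ if $w\notin F$, and $T_w=pS\Delta_u\Delta_w^\circ$ if $w\in F$.

We bound $T_w$ for faulty $w$ in two ways. First, iterate (5) from $w$ down to an input. A path has at most $d+1$ nodes, so $\Delta_w^\circ\ge\rho^{d+1}\omega(f)$. Iterating from $u$ down to an input $x$ likewise gives $S\Delta_u\ge\rho^{d+1}\omega(x)$, because the factors $c_q^F(s(q))$ that occur belong to distinct side nodes of $x$. Thus $T_w\ge p\rho^{2d+2}\omega(f)^2$.

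Second, let $k_v$ be the number of faults in the subtree of $v$. Considering the event that none of them flips, we get $c_v^F(b)\ge(1-p)^{k_v}\ge\rho^{k_v}$. Induction with (5) gives $\Delta_v^\circ\ge\Delta_v\ge\rho^{k_v}$. Also $S\ge\rho^{|F|-k_u-k_w}$. Thus $T_w\ge p\rho^{|F|}$. Both bounds hold at the root as well, so $T_w\ge\gamma$ for every faulty $w$.

The algorithm estimates, to within $\gamma/10$, the four probabilities $Y_{ab}$ at every gate and the two probabilities needed at the root. By Hoeffding's inequality, $O(\gamma^{-2}\log n)$ repetitions of each probe make all estimates accurate with probability at least $2/3$. It then visits the nodes bottom-up. At $w$ it computes $\alpha,\beta$ from its earlier decisions, and declares $w$ faulty if its estimate of $T_w$ exceeds $\gamma/2$. If the earlier decisions are right, this estimate is off by at most $4\gamma/10$, so the new decision is right too. □

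**Theorem 3.4 (Restatement of Theorem 2.3).** *For every blueprint $f$ with $n$ inputs and depth $d$,*
$$\frac1{3\omega(f)}\le D_p(f)\le O\big(\rho^{-4d}\,\omega(f)^{-4}\,n\log n\big)\le\omega(f)^{-O(1)}.$$

*Proof.* The middle inequality is Lemma 3.3. The last follows from $n\le2^d$ and $\omega(f)\le(1-p)^d$.

For the first, choose $v$ with $\omega(v)=\omega(f)$. The side nodes of $v$ have disjoint subtrees. Choose $F$ inside these subtrees so that $c_q^F(s(q))=C_q(s(q))$ for every side node $q$. Run an algorithm against $F$ and against $F\cup\{v\}$, using the same coins for the algorithm and for the nodes of $F$.

On a common probe the two answers agree unless every side node $q$ outputs $s(q)$. Whatever the probe, this has probability at most $\omega(v)$. So two runs of $Q$ probes diverge with probability at most $Q\omega(v)$. For a correct algorithm they must diverge with probability at least $1/3$. □

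### 3.2 Two Complete Formulas

**Proposition 3.5.** *The complete NAND tree can be diagnosed with $O(n^5)$ probes if $p\le p^*$, and with $2^{O(\sqrt n)}$ probes for every $p<1/2$.*

*Proof.* Let $p\le p^*$. We claim that both children of every gate of type $s$ satisfy $C(s)\ge1/\sqrt2$ and $C(1-s)\ge1/2$. This holds for inputs. If it holds for the children of a gate $g$ of type $s$, then (2) gives
$$C_g(s)\ge M(1/2)=\frac12,\qquad C_g(1-s)\ge M(3/4)=\frac34-\frac p2\ge\frac1{\sqrt2}.$$
Since the parent of $g$ has type $1-s$, the claim follows by induction. Hence $\omega(f)\ge2^{-d/2}$. Also $\rho\ge2\sqrt2-2$, so $\rho^{-4}<3$. Theorem 3.4 gives $O(24^d d)=O(n^5)$ probes.

For general $p$, write $W_h(b)$ for the common value of $W_v(b)$ at height $h$. Of two consecutive levels, exactly one has type $b$. By (3) and (4), $W_{h+2}(b)\le2W_h(b)+3\lambda$, so $W_h(b)=O(2^{h/2})$. A node has at most one side node at each height. Thus $\ln(1/\omega(f))=O(2^{d/2})$, and Theorem 3.4 applies. □

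The next construction changes gate type only rarely along any path. It also gives each gate at which the type changes a direct line to an input that can control it.

**Proposition 3.6.** *For every $d\ge2$ there is a complete blueprint $f$ of depth $d$ such that $D_p(f)=2^{O(d^2/\log d)}$ for every fixed $p\in(0,1/2)$.*

*Proof.* Let $t=\lceil\log_2d\rceil$. We partition the gates into *clusters*, each of a single type. The cluster with top gate $v$ consists of the gates in the subtree of $v$ at distance less than $t$ from $v$, together with all gates on the leftmost path from $v$ to an input. Its *boundary* consists of the nodes outside it whose parents are inside it. The root is the top of a cluster of type $1$. Each gate on the boundary of a cluster of type $s$ is the top of a cluster of type $1-s$.

A cluster has fewer than $2^t+d\le3d$ gates, so together with its boundary it has at most $6d$ nodes. Its boundary gates lie at least $t$ levels below its top. Hence a path from the root meets at most $\lceil d/t\rceil$ clusters.

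The top $v$ of a cluster of type $s$ has $C_v(1-s)\ge1/2$. Indeed, this bound holds for the input at the end of the leftmost path. It is preserved up the path, because by (2) a gate $g$ of type $s$ with child $u$ has $C_g(1-s)\ge M(C_u(1-s))$, and $M(1/2)=1/2$.

It follows that every boundary node $q$ of a cluster of type $s$ has $W_q(s)\le\ln2$. By (3), for any node $q$ of the cluster or its boundary, $W_q(s)$ is at most $\ln2$ times the number of cluster and boundary nodes in the subtree of $q$. The side nodes of any given node have disjoint subtrees. So those whose parents lie in one cluster contribute a factor of at least $2^{-6d}$ to its observability. Therefore $\omega(f)\ge2^{-6d\lceil d/t\rceil}$, and Theorem 3.4 finishes the proof. □

## 4 LOWER BOUNDS FOR DIAGNOSIS

Throughout this section, $p^*<p<1/2$. Write $\operatorname{odds}(z)=z/(1-z)$, and define the *potential* of a node by
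$$R_v=\operatorname{odds}(C_v(0))\cdot\operatorname{odds}(C_v(1)).$$
The potential exceeds $1$ exactly when $C_v(0)+C_v(1)>1$. In that case the all-ones input makes $v$ output $1$ more often than the all-zeros input does, even if the adversary chooses different faults for the two. We will show that, far from the inputs, the potential falls below $1$ and then decays exponentially.

### 4.1 Decay of the Potential

Let $\tau=\sqrt2-1$. For $y,z\in(0,1)$, put
$$\varphi(z)=\frac{\operatorname{odds}(M(z^2))}{\operatorname{odds}(z)},\qquad \psi(y)=\frac{\operatorname{odds}(y)}{\operatorname{odds}(\overline M(y^2))}.$$
Both functions extend continuously to $[0,1]$, with $\varphi(0)=\varphi(1)=\psi(0)=0$ and $\psi(1)=2$.

**Lemma 4.1.** *For all $y,z\in[0,1]$ we have $\varphi(z)\psi(y)\le1$, with equality only if $y=z=1/\sqrt2$.*

*Proof.* We show that $\varphi\le\tau$ and $\psi\le1/\tau$, each with equality only at $1/\sqrt2$. This is clear at the endpoints.

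Let $N^*$ be the function $N$ for the rate $p^*$. Using $p^*=\tau^2/2$ and $1-2p^*=2\tau$, a comparison of coefficients verifies the identity
$$N^*(z^2)(1-z)-\tau z\big(1-N^*(z^2)\big)=p^*(1-2z)^2(1-\sqrt2\,z).\tag{7}$$
Thus $\operatorname{odds}(N^*(z^2))/\operatorname{odds}(z)$ is at least $\tau$ for $0<z<1/\sqrt2$, and is less than $\tau$ for $1/\sqrt2<z<1$.

If $z\le1/\sqrt2$, then $M(z^2)=z^2$ and $\varphi(z)=z/(1+z)$, which increases strictly to $\tau$. If $z>1/\sqrt2$, then $M(z^2)=N(z^2)<N^*(z^2)$, so $\varphi(z)<\tau$.

If $y\ge1/\sqrt2$, then $\overline M(y^2)=y^2$ and $\psi(y)=(1+y)/y$, which decreases strictly from $1/\tau$. If $y<1/\sqrt2$, then $\overline M(y^2)=N(y^2)>N^*(y^2)$ because $p>p^*$, so $\psi(y)<1/\tau$. □

Lemma 4.1 describes a gate whose children have equal controllabilities. The next lemma shows that this is the extremal case as long as the potential is at least $1$.

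**Lemma 4.2.** *Let $g$ be a gate of type $s$ with children $u_1,u_2$, and let $R\ge\max\{R_{u_1},R_{u_2}\}$.*

*(a) If $R\ge1$, then $R_g\le R\,\varphi(z)\psi(y)$, where $z=\sqrt{C_{u_1}(s)C_{u_2}(s)}$ and $\operatorname{odds}(y)=\operatorname{odds}(z)/R$.*

*(b) If $R\le1$, then $R_g\le R\,\big(1-(1-R)p/2\big)$.*

*In particular, $R_g\le\max\{R_{u_1},R_{u_2}\}$.*

*Proof.* Put $U_i=C_{u_i}(s)$ and $L_i=1-C_{u_i}(1-s)$. Then $R_{u_i}=\operatorname{odds}(U_i)/\operatorname{odds}(L_i)$, and by (2),
$$R_g=\frac{\operatorname{odds}(M(U_1U_2))}{\operatorname{odds}(\overline M(L_1L_2))}.\tag{8}$$
Write $1/U_i=1+e_i$, so that $1/L_i\le1+Re_i$. Let $E=e_1+e_2+e_1e_2=1/\operatorname{odds}(U_1U_2)$. We have
$$\frac1{\operatorname{odds}(L_1L_2)}\le(1+Re_1)(1+Re_2)-1=RE+R(R-1)e_1e_2.\tag{9}$$

For (a), write $1/z=1+\eta$, so that $1/y=1+R\eta$ and $E=2\eta+\eta^2$. Since
$$(1+\eta)^2=(1+e_1)(1+e_2)\ge(1+\sqrt{e_1e_2})^2,$$
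we have $e_1e_2\le\eta^2$. As $R\ge1$, the right side of (9) is at most $2R\eta+R^2\eta^2=1/\operatorname{odds}(y^2)$. Hence $L_1L_2\ge y^2$, and (8) gives
$$R_g\le\frac{\operatorname{odds}(M(z^2))}{\operatorname{odds}(\overline M(y^2))}=R\,\varphi(z)\psi(y).$$

For (b), omitting $M$ and $\overline M$ can only increase (8). So (9) gives $R_g\le R\,(1-(1-R)e_1e_2/E)$. Finally, $U_i\le1-p$ implies
$$\frac E{e_1e_2}=1+\operatorname{odds}(U_1)+\operatorname{odds}(U_2)\le\frac2p.$$
The last assertion follows from (a), (b) and Lemma 4.1. □

Let $h(v)$ be the distance from $v$ to the *nearest* input in its subtree.

**Lemma 4.3.** *There are constants $\kappa>0$ and $h_0$, depending only on $p$, such that in every blueprint, every node with $h(v)\ge h_0$ satisfies*
$$W_v(0)+W_v(1)\ge\kappa\,h(v).$$

*Proof.* Let $r_h$ be the supremum of $R_v$ over all blueprints and all nodes with $h(v)\ge h$. The sequence $r_h$ is nonincreasing and bounded by $\operatorname{odds}(1-p)^2$. Let $r$ be its limit. We first show that $r<1$.

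Suppose that $r\ge1$. Call a sequence of gates $g_j$, possibly from different blueprints, *extremal* if $h(g_j)\to\infty$ and $R_{g_j}\to r$. Extremal sequences exist by the definition of $r$. Take any one, and let $s_j$ be the type of $g_j$. Apply Lemma 4.2(a) at $g_j$ with $R=r_{h(g_j)-1}$, obtaining numbers $z_j,y_j$. Both $R$ and $R_{g_j}$ tend to $r$, so $\varphi(z_j)\psi(y_j)\to1$. By Lemma 4.1 and the compactness of $[0,1]^2$, both $z_j$ and $y_j$ tend to $1/\sqrt2$.

Consequently $r=\lim\operatorname{odds}(z_j)/\operatorname{odds}(y_j)=1$. Moreover $C_{g_j}(s_j)=M(z_j^2)\to1/2$, and since $R_{g_j}\to1$, also $C_{g_j}(1-s_j)\to1/2$. We have shown that along *every* extremal sequence, both controllabilities tend to $1/2$ and $z_j^2\to1/2$.

Now let $u_j$ be the child of $g_j$ with the larger potential. It is a gate for large $j$, and $R_{g_j}\le R_{u_j}\le r_{h(g_j)-1}$. So the sequence $u_j$ is extremal too, and $C_{u_j}(s_j)\to1/2$. But then
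$$z_j^2\le(1-p)\,C_{u_j}(s_j)\to\frac{1-p}2,$$
which contradicts $z_j^2\to1/2$.

Thus $r_H<1$ for some $H$. For $h\ge H$, Lemma 4.2(b) with $R=r_h$ gives $r_{h+1}\le r_h\,(1-(1-r_H)p/2)$. Hence $r_h\le\exp(-\kappa h)$ for some $\kappa>0$ and all large $h$. The lemma follows from $C_v(0)C_v(1)\le R_v\le r_{h(v)}$. □

### 4.2 Hiding an Error

Lemma 4.3 says that at every high node, the adversary can make some value rare. This does not by itself hide anything, because the rare value need not be the one that lets the sibling's signal pass. We find a path on which the needed values are rare at least once every $O(\log d)$ steps.

**Proposition 4.4.** *If $p>p^*$ and $f$ has a node $v$ with $h(v)\ge d$, then $D_p(f)\ge2^{\Omega(d^2/\log d)}$ for all sufficiently large $d$.*

*Proof.* Assume $d\ge2h_0$. Starting from $g_0=v$, descend to an input $x$ as follows. If $g_i$ has type $s_i$, let $g_{i+1}$ be its child with the smaller value of $W(s_i)$, and let $m_i$ be the value of $W(s_i)$ at the other child. These other children are side nodes of $x$, so
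$$\ln(1/\omega(x))\ge\sum_i m_i.$$
Also $m_i\ge\lambda$, and (3) gives
$$2W_{g_{i+1}}(s_i)\le W_{g_i}(s_i)\le3m_i.\tag{10}$$

Let $t=\lceil\log_2d\rceil$. Among the indices $0\le i<d/2$, choose $\lfloor d/(2t)\rfloor$ disjoint blocks of $t$ consecutive indices. All the corresponding gates have $h(g_i)\ge d/2$. We show that each block contributes $\Omega(d)$ to $\sum_im_i$.

Suppose that all gates of a block have the same type $s$, and let $i$ be its first index. Applying the left inequality of (10) $t$ times gives $W_{g_i}(s)\ge2^t\lambda\ge d\lambda$. Hence $m_i\ge d\lambda/3$.

Otherwise the block contains indices $j,j+1$ with $s_{j+1}=1-s_j$. By Lemma 4.3, (4) and (10),
$$\frac{\kappa d}2\le W_{g_j}(s_j)+W_{g_j}(1-s_j)\le3m_j+W_{g_{j+1}}(s_{j+1})+\lambda\le3m_j+4m_{j+1}.$$
Hence $m_j+m_{j+1}\ge\kappa d/8$.

Summing over the blocks gives $\ln(1/\omega(f))=\Omega(d^2/\log d)$. Now apply Theorem 3.4. □

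**Theorem 4.5 (Restatement of Theorem 2.1).** *If $0<p\le p^*$, then $D_p^*(n)=O(n^5)$. If $p^*<p<1/2$, then $D_p^*(n)=n^{\Theta(\log n/\log\log n)}$.*

*Proof.* The upper bounds are Propositions 3.5 and 3.6. The lower bound is Proposition 4.4, applied at the root with $d=\log_2n$. □

Some hypothesis on the shape of the tree is necessary. Take a complete formula and, after each gate $v$, insert two gates computing $(v\wedge x_v)\vee y_v$, where $x_v,y_v$ are fresh inputs. By (1) and (2), each new OR has both controllabilities at least $1/8$, and then every node has both at least $2^{-9}$. The depth remains logarithmic, so by Theorem 3.4 this formula can be diagnosed with polynomially many probes for every $p<1/2$.

In the NAND tree, a small controllability is amplified by the levels above it. This yields a much larger bound.

**Theorem 4.6 (Restatement of Theorem 2.2).** *Let $f$ be the complete NAND tree on $n$ inputs. If $0<p\le p^*$, then $D_p(f)=O(n^5)$. If $p^*<p<1/2$, then $D_p(f)=2^{\Theta(\sqrt n)}$, and $2^{\Omega(\sqrt n)}$ probes are needed even to name one faulty node, given that there is one.*

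*Proof.* The upper bounds are Proposition 3.5. Let $p>p^*$, let the depth $d$ be large, and write $C_h(b)$ for the common controllability at height $h$. By Lemma 4.3, there are a height $h_1$, depending only on $p$, and a bit $b$ with $C_{h_1}(b)\le1/8$.

By (2), $C_{h+1}(b)\le C_h(b)^2$ if level $h+1$ has type $b$, and $C_{h+1}(b)\le2C_h(b)$ otherwise. In either order of the two types, $4C_{h+2}(b)\le(4C_h(b))^2$. Therefore
$$C_h(b)\le2^{-2^{\lfloor(h-h_1)/2\rfloor}}\qquad\text{for }h\ge h_1.$$

Choose a gate $g$ of type $b$ at height $d$ or $d-1$. Its children $u_1,u_2$ have $C_{u_i}(b)=\varepsilon\le2^{-\Omega(\sqrt n)}$. Let $F_i$ be a fault set inside the subtree of $u_i$ that attains this value. The sets $F_1,F_2$ are disjoint, and they are nonempty because $\varepsilon<1$.

Under either fault set and on any probe, $g$ outputs $1-b$ with probability at least $1-\varepsilon$. Outside the subtree of $g$ there are no faults. So, with the same coins for the algorithm, runs of $Q$ probes against $F_1$ and $F_2$ diverge with probability at most $2Q\varepsilon$. An algorithm that names a faulty node with probability at least $2/3$ in both cases must have $2Q\varepsilon\ge1/3$. □

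## 5 DIAGNOSIS WITH FEW ERRORS

**Theorem 5.1 (Restatement of Theorem 2.4).** *Under the promise $|F|\le k$, every blueprint can be diagnosed with $O(\rho^{-2k}n\log n)$ nonadaptive probes. For $2\le k<n$, there is a blueprint on $n$ inputs that needs $\Omega(\rho^{-2k})$ probes under this promise, although all its implementations have balance at least $1/4$.*

*Proof.* For the upper bound, apply Lemma 3.3 with $\gamma=p\rho^k$.

For the lower bound, take a path of gates $v_1,\dots,v_{n-1}$ of alternating types, with root $v_1$, and let all other children be inputs. On a uniformly random probe, every input outputs a uniform bit, whether or not it is faulty. We claim that a gate of type $s$ outputs $s$ with probability in $[1/4,1/2]$. One of its children is uniform, and by induction the other outputs $s$ with probability at least $1/2$. Since $N$ maps $[1/4,1/2]$ into itself, the claim follows. Thus every implementation has balance at least $1/4$.

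Compare $F=\{v_1,\dots,v_{k-1}\}$ with $F'=F\cup\{v_k\}$ on any fixed probe. The probabilities that $v_k$ outputs $1$ differ by at most $p$. Each of $v_{k-1},\dots,v_1$ multiplies the difference by at most $\rho$. The output probabilities $a,a'$ therefore satisfy $|a-a'|\le p\rho^{k-1}$. Both lie in $[p,1-p]$, since the root is faulty. The Kullback–Leibler divergence between the two answers is at most
$$\frac{(a-a')^2}{a'(1-a')}\le\rho^{2k-2}.$$
By the chain rule, the transcripts of $Q$ adaptive probes have divergence at most $Q\rho^{2k-2}$. For a correct algorithm their total variation distance is at least $1/3$, so Pinsker's inequality gives $Q\ge\frac29\rho^{-(2k-2)}$. □

For $k=O(\log n)$ the upper bound is polynomial. In particular, the hard instances of [7, Section 4] become easy when their faults are intermittent. In the other direction, it is remarked in [7, Section 2] that the positive results there carry over to stochastic faults by repeating each probe polylogarithmically many times. In our model, diagnosis needs a further hypothesis for this to hold: with $k=n-1$, an implementation of constant balance can require $2^{\Omega(n)}$ probes.

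## 6 CONCLUSIONS AND OPEN PROBLEMS

We have determined the fault rates below $1/2$ at which some complete binary AND/OR formula can be diagnosed with polynomially many probes. At the remaining rates below $1/2$, we have determined the best possible cost up to a constant in the exponent.

The identity (7) is specific to two-input gates, and we do not know the thresholds for identifiable gates of larger arity. Our proof of Lemma 4.3 uses compactness and gives no estimate of $\kappa$ as $p$ decreases to $p^*$. Such an estimate would help describe the transition at finite depth. The hard fault sets are also carefully chosen, and it would be interesting to know whether there is a threshold when each node is faulty independently with constant probability. Finally, two extra inputs per gate remove the obstruction altogether. How few must be added to a given blueprint to make it diagnosable with polynomially many probes?
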